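\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\begin{center}
{\Large\bfseries Non-Gaussian moderate deviations for reinforced processes and non-exchangeable random partitions}

\medskip
\textit{Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
The number of types in an Ewens-Pitman sample obeys a moderate deviation principle with rate function proportional to $x^{1/(1-\alpha)}$. We show that this is a case of a general law. Let $X_n$ be a process in $\R^d$ with bounded increments and conditional drift $AX_n/n$ up to second order terms, and let $\sigma$ be the largest real part of an eigenvalue of $A$. Suppose that $1/2<\sigma<1$, or that $0<\sigma<1$ and the noise variance vanishes linearly at the origin. If $X_n/n$ satisfies a large deviation principle whose rate function vanishes only at the origin, then a moderate deviation principle holds at every intermediate speed. One homogeneous rate function governs all these speeds and the tails of the almost sure limit. We verify the large deviation hypothesis for a class of nonlinear urn rules with a globally attracting equilibrium, for a strongly convex stochastic gradient algorithm, and for a family of non-exchangeable random partitions. For the urn rules and the partitions, an initial sample does not affect the rate function if its size is negligible compared with the speed. When the two are comparable we compute the Ewens-Pitman posterior rate function, and it differs from the unconditional one.

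\vspace{9pt}
\noindent{\it Key words and phrases:} $\alpha$-diversity; Ewens-Pitman partition; large and moderate deviations; nonlinear urn; species sampling; stochastic approximation
\end{abstract}

\section{Introduction}

Individuals are drawn one at a time from a population with infinitely many types. Let $K_n$ be the number of types seen in the first $n$ draws, and $M_{l,n}$ the number of types seen exactly $l$ times. If the type proportions have the two-parameter Poisson-Dirichlet distribution, with $0<\alpha<1$ and $\theta>-\alpha$, the sample induces the Ewens-Pitman partition. This partition can be generated sequentially. A type already seen $l$ times is chosen with weight $l-\alpha$, and a new type with weight $\theta+\alpha K_n$. The ratio $K_n/n^\alpha$ converges almost surely to a non-Gaussian variable, the $\alpha$-diversity (\cite{Pit}). Large deviation principles (LDPs) for $K_n/n$ and $M_{l,n}/n$ were obtained in \cite{FH} and \cite{FF}.

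Favaro, Feng and Gao \cite{FFG} studied the scales in between. For $(\ln n)^{1-\alpha}\ll\beta_n\ll n^{1-\alpha}$ they proved that $K_n/(n^\alpha\beta_n)$ satisfies an LDP with speed $\beta_n^{1/(1-\alpha)}$ and rate function
\begin{equation}\label{Ialpha}
I_\alpha(x)=(1-\alpha)\alpha^{\alpha/(1-\alpha)}x^{1/(1-\alpha)},\qquad x\geq0.
\end{equation}
They established a similar moderate deviation principle (MDP) for $M_{l,n}$, and showed that the rate functions depend neither on $\theta$ nor on a fixed initial sample. Zhou \cite{Zho} removed the logarithmic restriction on $\beta_n$, Peng and Zhou \cite{PZ} found precise asymptotics for $K_n$, and Yao \cite{Yao} treated hierarchical Pitman-Yor models. These works rely on the exact solvability of the Ewens-Pitman model.

Almost sure non-Gaussian limits of the same kind arise in many models that are not exchangeable. Examples are P\'olya urns with a large second eigenvalue or a triangular replacement matrix (\cite{J04}, \cite{J06}), and stochastic approximation algorithms with a weakly attracting target (\cite{Zha}). LDPs at speed $n$ are known for a number of reinforced processes; see \cite{Fra}, \cite{BWZ} and their references. For the superdiffusive elephant random walk, the tails of the limit were found in \cite{GLRS} by solving a differential equation for its moments, and they have the same form as \eqref{Ialpha}. To our knowledge there is no general theorem that connects these two ends, and no non-Gaussian MDP for nonlinear reinforcement.

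The aim stated in \cite{FFG} was to understand non-Gaussian moderate deviations and the role of the parameters in them. Our main result identifies a mechanism that requires neither exchangeability, nor linearity, nor the Markov property. Consider a process with bounded increments and a weakly attracting equilibrium, in the sense of (A1) and (A2) below. We prove that an LDP at speed $n$, with the equilibrium as the only zero of the rate function, implies an MDP at every speed $v$ with $1\ll v\ll n$. The reason is that a deviation of cost $v$ is produced during the first $O(v)$ steps, where it is a large deviation, and is then carried forward by the linearized dynamics. The importance of early times in processes with memory has been stressed in the physics literature (\cite{JH}). Our estimate for the later times uses Freedman's inequality, which was applied to the Ewens-Pitman model in \cite{POR}.

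This explains the features of \eqref{Ialpha}. The exponent is determined by the leading eigenvalue of the linearized drift, and the relation between $M_{l,n}$ and $K_n$ by its eigenvector. The constant is not determined by the exponent: we exhibit sampling rules with the same $\alpha$ for which it takes any positive value. The parameter $\theta$ and the initial sample disappear because they are negligible on the time scale $v$.

Section 2 contains the general theorem. In Section 3 we verify its large deviation hypothesis for a class of sampling rules with finitely many moves, and prove a conditional version in which the initial sample may grow. Section 4 applies these results to random partitions. We use the terminology of \cite{DZ}. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{Moderate deviations for reinforced processes}

Let $(X_n)_{n\geq0}$ be a process in $\R^d$ adapted to a filtration $(\F_n)$, with $X_0$ deterministic. Put $Z_n=X_n/n$ and $\Delta_n=X_{n+1}-X_n$. We place the equilibrium of $Z_n$ at the origin; an equilibrium at $z^*$ is handled by considering $X_n-nz^*$. Let $A$ be a real $d\times d$ matrix, and let $\sigma$ be the largest real part of its eigenvalues. Our assumptions are the following.

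\begin{itemize}
\item[(A1)] $|\Delta_n|\leq C$ for all $n$, and $|\E[\Delta_n|\F_n]-AZ_n|\leq C(|Z_n|^2+1/n)$ for $n\geq1$.
\item[(A2)] Either $1/2<\sigma<1$, or else $0<\sigma<1$ and $\E[|\Delta_n|^2|\F_n]\leq C(|Z_n|+1/n)$.
\item[(A3)] $Z_n$ satisfies an LDP with speed $n$ and a rate function $J$ that vanishes only at $0$.
\end{itemize}

The second case of (A2) is the one met in species sampling, where new types become rare. Let $P$ be the spectral projection of $A$ associated with the eigenvalues of real part $\sigma$, and set
\[
B=AP+\sigma(1-P),\qquad W_n=n^{-B}X_n .
\]
Here $t^B=\exp\{B\ln t\}$, and scalars are identified with multiples of the identity. The key step is to show that, once $Z_N$ is small, $W_n$ is nearly frozen except on an event of probability exponentially small in $N$.

\begin{lem}\label{rigid}
Assume (A1) and (A2). There are $\eta,\eps_0,C>0$, and for each $\eps\in(0,\eps_0]$ there are $c_\eps>0$ and $N_\eps$, such that the following holds for $N\geq N_\eps$. On $\{|Z_N|\leq\eps\}$, with conditional probability at least $1-e^{-c_\eps N}$ given $\F_N$, the limit $W=\lim W_n$ exists, lies in the range of $P$, and satisfies
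\begin{equation}\label{rig}
|N^{B-1}W-PZ_N|\leq C\eps^2,\qquad |N^{B-1}(W_n-W)|\leq C(N/n)^\eta\quad\mbox{for all }n\geq N.
\end{equation}
\end{lem}

\begin{proof}
Fix $\eta>0$ so small that $6\eta<\sigma$, $4\eta<1-\sigma$, and no eigenvalue of $A$ has real part in $[\sigma-3\eta,\sigma)$. In the first case of (A2) require also $5\eta<2\sigma-1$. Put $\gamma=\sigma-2\eta$. For $s\geq1$,
\begin{equation}\label{norms}
\|s^A\|\leq Cs^{\sigma+\eta},\qquad \|s^{-A}P\|\leq Cs^{-\sigma+\eta},\qquad \|s^A(1-P)\|\leq Cs^{\gamma-\eta}.
\end{equation}
Write $s_n=n/N$. With a constant $\kappa\geq1$ to be chosen, define
\[
V_n=\sum_{i=N}^{n-1}\big(\Delta_i-\E[\Delta_i|\F_i]\big),\qquad
\zeta=\inf\{n\geq N:|X_n|>\kappa\eps Ns_n^{\sigma+\eta}\}.
\]

Up to time $2^{j+1}N$, the conditional variances of the increments of $V_{n\wedge\zeta}$ add up to $O(N2^j)$ in the first case of (A2), and to $O(N2^{j(\sigma+\eta)})$ in the second. Both bounds are $O(N2^{j(2\gamma-\eta)})$. By Freedman's inequality (\cite{Fre}), a real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $w$, reaches the level $a$ with probability at most $\exp\{-a^2/(2w+2ab)\}$. Applying this to each coordinate, with both signs, gives
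\[
\PP\Big(\max_{N\leq n\leq2^{j+1}N}|V_{n\wedge\zeta}|>\eps^2N2^{j\gamma}\,\Big|\,\F_N\Big)\leq2d\exp\{-cN2^{j\eta}\},
\]
where $c$ depends on $\eps$ and $\kappa$. Summing over $j\geq0$, we see that for large $N$ the event
\begin{equation}\label{good}
|V_n|\leq\eps^2Ns_n^\gamma\qquad\mbox{for all }N\leq n\leq\zeta
\end{equation}
has conditional probability at least $1-e^{-c_\eps N}$.

From now on assume \eqref{good} and $N\geq\eps^{-2}$. Put $U_n=X_n-V_n$, so that $|U_n|\leq Cn$. By (A1), we have $U_{n+1}=(1+1/n)^AU_n+g_n$, where for $N\leq n<\zeta$
\[
|g_n|\leq C\Big(\frac{|V_n|}{n}+|Z_n|^2+\frac1n\Big)\leq C\kappa^2\eps^2s_n^{\gamma-1}.
\]
The last step uses $2(\sigma+\eta-1)<\gamma-1$. Iterating,
\begin{equation}\label{duhamel}
X_n=V_n+s_n^AX_N+\sum_{i=N}^{n-1}(s_n/s_{i+1})^Ag_i .
\end{equation}
By \eqref{norms}, it follows that $|X_n|\leq C_1(\eps+\kappa^2\eps^2)Ns_n^{\sigma+\eta}$ for $N\leq n\leq\zeta$, with $C_1\geq1$ independent of $\kappa$ and $\eps$. Choose $\kappa=2C_1$ and $\eps_0=\kappa^{-2}$. Then this bound forces $\zeta=\infty$.

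Now apply $s_n^{-A}P$ to \eqref{duhamel}:
\[
s_n^{-A}PX_n=s_n^{-A}PV_n+PX_N+\sum_{i=N}^{n-1}s_{i+1}^{-A}Pg_i .
\]
The first term is $O(\eps^2Ns_n^{-\eta})$. The $i$th summand is $O(\eps^2s_i^{-1-\eta})$, so the series converges and its tail from $n$ on is $O(\eps^2Ns_n^{-\eta})$. Applying $1-P$ to \eqref{duhamel} instead gives
\[
|(1-P)X_n|\leq CNs_n^\gamma+Cs_n^{\gamma-\eta}\sum_{i=N}^{n-1}s_i^{\eta-1}\leq CNs_n^{\sigma-2\eta}.
\]
Since $N^BW_n=s_n^{-A}PX_n+s_n^{-\sigma}(1-P)X_n$, the lemma follows.
\end{proof}

Recall that random vectors $Y_v^T$, $T=1,2,\ldots$, are exponentially good approximations of $Y_v$ if
\[
\lim_{T\to\infty}\limsup_{v\to\infty}\frac1v\ln\PP(|Y_v^T-Y_v|>\delta)=-\infty\qquad\mbox{for all }\delta>0.
\]
If, in addition, each $Y_v^T$ satisfies an LDP with speed $v$ and rate function $I_T$, then $Y_v$ satisfies a weak LDP with rate function $\sup_{\delta>0}\liminf_T\inf_{|y-x|<\delta}I_T(y)$. This is Theorem 4.2.16 in \cite{DZ}. We can now prove the main result.

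\begin{thm}\label{main}
Assume (A1)--(A3). Then $W_n$ converges almost surely to a limit $W$, and
\begin{equation}\label{germ}
I(x)=\sup_{\delta>0}\ \liminf_{T\to\infty,\ T\in\mathbb N}\ \inf_{|y-x|<\delta}TJ(T^{B-1}y)
\end{equation}
is a good rate function with the following properties.
\begin{itemize}
\item[i)] For every sequence $v_n\to\infty$ with $v_n/n\to0$, the vector $v_n^{B-1}n^{-B}X_n$ satisfies an LDP with speed $v_n$ and rate function $I$. As $v\to\infty$, the vector $v^{B-1}W$ satisfies an LDP with speed $v$ and the same rate function.
\item[ii)] $I$ vanishes only at $0$, is infinite off the range of $P$, and satisfies $I(t^{1-B}x)=tI(x)$ for all $t>0$.
\item[iii)] For every sufficiently small $z$ there is $x$ with $|x-Pz|\leq C|z|^2$ and $I(x)\leq J(z)$.
\end{itemize}
\end{thm}

\begin{proof}
The variables $Z_N$ are uniformly bounded, so (A3) gives $\PP(|Z_N|>\eps_0)\leq e^{-cN}$ for large $N$. Letting $N\to\infty$ in Lemma \ref{rigid}, we find that almost surely $W$ exists and lies in the range of $P$.

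Put $Y_{v,k}=v^{B-1}W_k$ and $Y_v=v^{B-1}W$. Fix $L\geq1$ and apply the lemma with $N=\lceil Lv\rceil$ and $\eps=\eps_0$. Note that $v^{B-1}=(v/N)^{B-1}N^{B-1}$. Hence for large $v$, outside an event of probability at most $e^{-cLv}$,
\begin{equation}\label{approx}
|Y_v|\leq C_L\qquad\mbox{and}\qquad|Y_{v,k}-Y_v|\leq C_L(v/k)^\eta\quad\mbox{for all }k\geq Lv,
\end{equation}
where $c$ does not depend on $L$. Since $L$ is arbitrary, $Y_v$ is exponentially tight, and the vectors $Y_{v,\lfloor Tv\rfloor}$ are exponentially good approximations of it.

For fixed $T$ we have $Y_{v,\lfloor Tv\rfloor}=T^{1-B}Z_{\lfloor Tv\rfloor}+o(1)$ uniformly. By (A3), this vector satisfies an LDP with speed $v$ and rate function $TJ(T^{B-1}\cdot)$. Thus $Y_v$ satisfies a weak LDP with rate function \eqref{germ}. By exponential tightness, the full LDP holds and $I$ is good. If $v_n/n\to0$, then \eqref{approx} also shows that $Y_{v_n,n}$ and $Y_{v_n}$ are exponentially equivalent. This proves i).

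We have $Y_{v/t}=t^{1-B}Y_v$. At speed $v$ the left side has rate function $I/t$, and the right side has rate function $I(t^{B-1}\cdot)$. Uniqueness of the rate function gives the scaling relation. If $I$ vanished at some $x\neq0$, it would vanish on the unbounded set $\{t^{1-B}x:t\geq1\}$, which is impossible for a good rate function. Finally, $Y_v$ lies in the range of $P$. This proves ii).

For iii), let $0<|z|\leq\eps_0/2$ and use the lemma with $\eps=2|z|$. On $\{|Z_N-z|<|z|^2\}$, the vector $Y_N$ lies in the closed ball with centre $Pz$ and radius $C|z|^2$, with conditional probability at least $1/2$ for large $N$. By the lower bound in (A3) and the upper bound in i), the minimum of $I$ on this ball is at most $J(z)$.
\end{proof}

Theorem \ref{main} allows complex eigenvalues and Jordan blocks. With a simple leading eigenvalue it takes the form found in \cite{FFG}.

\begin{cor}\label{scalar}
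Assume (A1)--(A3). Suppose that $\sigma$ is a simple eigenvalue of $A$, and the only eigenvalue with real part $\sigma$. Write $Pz=\lambda(z)u$, where $u$ is an eigenvector. If
\begin{equation}\label{beta}
\beta_n\to\infty,\qquad\beta_n/n^{1-\sigma}\to0,
\end{equation}
then $X_n/(n^\sigma\beta_n)$ satisfies an LDP with speed $\beta_n^{1/(1-\sigma)}$. The rate function is infinite off $\R u$, is zero at $0$, and equals $c_\pm x^{1/(1-\sigma)}$ at $\pm xu$ for $x>0$, where $c_\pm\in(0,\infty]$ and
\begin{equation}\label{cpm}
c_\pm=-\lim_{x\to\infty}\frac{\ln\PP(\pm\lambda(W)>x)}{x^{1/(1-\sigma)}}
=\lim_{y\downarrow0}\frac{\inf\{J(z):\pm\lambda(z)\geq y\}}{y^{1/(1-\sigma)}}.
\end{equation}
The constant $c_\pm$ is finite if there is $\bar z$ with $\pm\lambda(\bar z)>0$ and $J(\delta\bar z)<\infty$ for all small $\delta>0$.
\end{cor}

\begin{proof}
Here $B=\sigma$. The MDP, the form of $I$ and the first equality in \eqref{cpm} follow from parts i) and ii) of Theorem \ref{main}, with $v_n=\beta_n^{1/(1-\sigma)}$ and $v=x^{1/(1-\sigma)}$. Finiteness follows from part iii).

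For the second equality, put $m_T=T\inf\{J(z):\lambda(z)\geq T^{\sigma-1}\}$, and fix $\delta\in(0,1/2)$ and $M>0$. By \eqref{approx}, for all large real $T$ we have $|\lambda(Y_v)-\lambda(Y_{v,\lfloor Tv\rfloor})|\leq\delta$ outside an event of probability at most $e^{-Mv}$, when $v$ is large. Compare $\{\lambda(Y_v)>1+\delta\}$ with $\{\lambda(Y_{v,\lfloor Tv\rfloor})\geq1\}$, and $\{\lambda(Y_{v,\lfloor Tv\rfloor})>1-\delta\}$ with $\{\lambda(Y_v)\geq1-2\delta\}$. This gives
\[
m_T\wedge M\leq c_+(1+\delta)^{1/(1-\sigma)},\qquad m_T\geq\big(c_+(1-2\delta)^{1/(1-\sigma)}\big)\wedge M .
\]
Hence $m_T\to c_+$. The argument for $c_-$ is the same.
\end{proof}

Thus a single constant describes the tail of the limit, all the moderate deviations, and the behaviour of $J$ at its minimum. A first application, unrelated to partitions, is stochastic gradient descent with steps too small for the central limit theorem.

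\begin{cor}\label{sgd}
Let $F_e$, $e\in E$, be finitely many $C^3$ functions on $\R^d$ whose Hessians have all their eigenvalues in a fixed interval $[a,a']$, with $a>0$. Let $e_1,e_2,\ldots$ be independent with a common law $q$ of full support. For deterministic $Z_0$, set
\[
Z_{n+1}=Z_n-\frac1{n+1}\nabla F_{e_{n+1}}(Z_n).
\]
Suppose that $F=\sum_eq_eF_e$ is minimal at $0$, that the vectors $\nabla F_e(0)$ span $\R^d$, and that the smallest eigenvalue $h$ of $\nabla^2F(0)$ is simple and less than $1/2$. Then Corollary \ref{scalar} applies to $X_n=nZ_n$, with $\sigma=1-h$ and $0<c_\pm<\infty$.
\end{cor}

\begin{proof}
For large $n$ each step contracts distances by the factor $1-a/(n+1)$, so $Z_n$ is uniformly bounded. Since $\Delta_n=Z_n-\nabla F_{e_{n+1}}(Z_n)$, conditions (A1) and (A2) hold with $A=1-\nabla^2F(0)$.

For $s\in[0,1]$, let $\nu_e^n(s)$ be $1/n$ times the number of $i\leq ns$ with $e_i=e$, interpolated linearly. These paths lie in the compact set of absolutely continuous paths $\nu$ that start at $0$ and whose derivative is a probability vector. Suppose that $\nu^n\to\nu$ along some sequence of outcomes. By the Arzel\`a-Ascoli theorem, $s\mapsto Z_{\lfloor ns\rfloor}$ has locally uniform limit points on $(0,1]$. Each is a bounded solution of
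\[
s\dot z=-\sum_e\dot\nu_e\nabla F_e(z).
\]
For two solutions $z,z'$, the function $s^a|z(s)-z'(s)|$ is nonincreasing, so the bounded solution is unique. Write $\Phi(\nu)=z(1)$. By compactness and uniqueness, $\Phi$ is continuous and $Z_n-\Phi(\nu^n)\to0$ uniformly.

By Mogulskii's theorem (\cite[Theorem 5.1.2]{DZ}), $\nu^n$ satisfies an LDP with good rate function $\int_0^1H(\dot\nu|q)\,ds$, where $H$ denotes relative entropy. Its only zero is $\nu(s)=sq$, for which $\Phi(\nu)=0$. The contraction principle now gives (A3). Finally, $0$ is interior to the convex hull of the vectors $\nabla F_e(0)$. So for $z$ near $0$ there is a probability vector $q'$ with $\sum_eq'_e\nabla F_e(z)=0$, and $J(z)\leq H(q'|q)<\infty$.
\end{proof}

\section{Moderate deviations for sampling rules given an initial sample}

Let $E$ be a finite set of moves, with displacements $r_e\in\R^d$. Let $X_n=X_0+r_{e_1}+\cdots+r_{e_n}$, and let $\F_n$ be generated by $e_1,\ldots,e_n$. We assume that $Z_n$ stays in a compact convex set $D$ for $n\geq1$, and that
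\begin{equation}\label{rule}
|\PP(e_{n+1}=e\,|\,\F_n)-p_e(Z_n)|\leq C/n,
\end{equation}
where $p(z)$ is a probability vector for each $z\in D$. Put $f(z)=\sum_ep_e(z)r_e$. Condition (A1) holds if $f(z)=Az+O(|z|^2)$. In place of (A3) we impose the following conditions on the rule.

\begin{itemize}
\item[(B1)] $p_e=\ell_eg_e$, where $\ell_e$ is affine and $g_e$ is continuous and positive on $D$. There is a probability vector $\bar q$ such that $\bar z=\sum_e\bar q_er_e$ lies in $D$ and $\ell_e(\bar z)>0$ for all $e$.
\item[(B2)] For each $R$ there are $k$ and $c>0$ such that, for all $n\geq1$,
\[
\PP\big((n+k)\ell_e(Z_{n+k})\geq R\mbox{ for all }e\,\big|\,\F_n\big)\geq cn^{-k}.
\]
\item[(B3)] The only solution of $\dot z=f(z)-z$ that is defined for all real times and stays in $D$ is $z\equiv0$.
\end{itemize}

Conditions (B1) and (B2) allow the probabilities to vanish on the boundary of $D$, provided the process can leave the boundary. They hold with $\ell_e=1$ whenever all the $p_e$ are continuous and positive. Condition (B3) expresses global attraction.

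Let $v$ tend to infinity along a sequence. For each $v$ we condition on an initial sample, that is, on given values of $e_1,\ldots,e_n$ having positive probability. We suppose that
\begin{equation}\label{data}
n\geq1,\qquad n/v\to\tau\in[0,\infty),\qquad X_n/v\to\chi .
\end{equation}
If $\tau=0$, then necessarily $\chi=0$. Denote the conditional law by $\PP_v$.

Let $\mathcal L$ be the set of absolutely continuous paths $\nu:[0,\infty)\to\R^E$ such that $\nu(0)=0$ and $\dot\nu(s)$ is a probability vector for almost all $s$. It is compact under locally uniform convergence. For $\nu\in\mathcal L$ set
\[
\phi(s)=\chi+\sum_e\nu_e(s)r_e,\qquad z(s)=\frac{\phi(s)}{\tau+s},\qquad
\I_{\tau,\chi}(\nu)=\int_0^\infty H\big(\dot\nu(s)\,|\,p(z(s))\big)\,ds,
\]
with $\I_{\tau,\chi}(\nu)=\infty$ unless $z(s)\in D$ for all $s>0$. Let $\nu_e^v(s)$ be $1/v$ times the number of moves $e$ among the first $vs$ moves after time $n$, interpolated linearly.

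The next proposition is an LDP of the type proved in \cite{Fra} and \cite{BWZ}. We give a proof because we need it for vanishing probabilities and arbitrary initial samples.

\begin{prop}\label{path}
Assume (B1), (B2) and \eqref{data}. Under $\PP_v$, the path $\nu^v$ satisfies an LDP in $\mathcal L$ with speed $v$ and good rate function $\I_{\tau,\chi}$.
\end{prop}

\begin{proof}
Since $\mathcal L$ is compact, it is enough to estimate the probabilities of small neighbourhoods of a fixed path $\nu$.

We start with the upper bound. If $z(s)\notin D$ for some $s>0$, a small neighbourhood has probability zero for large $v$. Otherwise let $h$ be an $\R^E$-valued step function with compact support in $(0,\infty)$. The product
\[
\prod_{i\geq0}\frac{\exp\{h_{e_{n+i+1}}(i/v)\}}{\sum_e\PP(e_{n+i+1}=e\,|\,\F_{n+i})\exp\{h_e(i/v)\}}
\]
has mean one under $\PP_v$. By \eqref{rule}, when $\nu^v$ is close to $\nu$ and $v$ is large, $1/v$ times its logarithm is close to
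\[
\int_0^\infty\Big(h\cdot\dot\nu-\ln\sum_ep_e(z)\exp\{h_e\}\Big)ds .
\]
The supremum of this integral over $h$ is unchanged if we allow bounded measurable $h$ with compact support. By the variational formula for relative entropy, it therefore equals $\I_{\tau,\chi}(\nu)$. Markov's inequality gives the upper bound. The same representation shows that $\I_{\tau,\chi}$ is lower semicontinuous.

For the lower bound, suppose that $\I_{\tau,\chi}(\nu)<\infty$, and fix $T>0$ and $\delta\in(0,1/2)$. We use the first $\lfloor\delta v\rfloor$ moves to leave the boundary. First realize the event in (B2). Then follow a fixed sequence of moves whose counts after $i$ steps are $i\bar q+O(1)$. The function $(t,x)\mapsto t\ell_e(x/t)$ is linear, so after $i$ of these steps its value is at least $R-C+i\ell_e(\bar z)$, with $C$ independent of $R$. If $R$ is large, \eqref{rule} shows that the next move has conditional probability at least $c(i+1)/v$. Multiplying these bounds, the first stage has probability at least $\exp\{-Cv\delta\ln(1/\delta)\}$ for large $v$.

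In the next $\lfloor Tv\rfloor$ steps we follow $\nu$. The corresponding normalized position is
\[
z^\delta(s)=\frac{\phi(s)+\delta\bar z}{\tau+s+\delta}\in D,\qquad0\leq s\leq T,
\]
and by (B1) all the $p_e(z^\delta(s))$ are bounded away from zero. Let $\mathbb Q$ be the law under which these moves are independent, the $i$th having law $q_i=v\int_{(i-1)/v}^{i/v}\dot\nu\,ds$. With $\mathbb Q$-probability tending to one, the counts stay within $o(v)$ of $v\nu(i/v)$. Along any such sequence of moves, induction shows that each history has positive probability under $\PP_v$, and that the conditional probabilities are $p_e(z^\delta(i/v))+o(1)$ uniformly.

On these sequences, therefore, the log-likelihood ratio of $\mathbb Q$ to the true conditional law is within $o(v)$ of a sum of $\mathbb Q$-independent terms. This sum has variance $O(v)$ and, by convexity, mean
\[
\sum_{i\leq Tv}H\big(q_i\,|\,p(z^\delta(i/v))\big)\leq v\int_0^TH\big(\dot\nu\,|\,p(z^\delta)\big)\,ds+o(v).
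\]
So the second stage has probability at least $\exp\{-v\int_0^TH(\dot\nu|p(z^\delta))\,ds-o(v)\}$.

The two stages produce a path within $O(\delta)$ of $\nu$ on $[0,T]$. As $\delta\to0$ we have $z^\delta(s)\to z(s)$, while (B1) gives $p_e(z^\delta(s))\geq c\,p_e(z(s))\,s/(1+s)$. By dominated convergence, the last integral tends to $\int_0^TH(\dot\nu|p(z))\,ds\leq\I_{\tau,\chi}(\nu)$. This proves the lower bound.
\end{proof}

\begin{thm}\label{post}
Suppose that the rule \eqref{rule} satisfies (A1), (A2) and (B1)--(B3). Then (A3) holds, so Theorem \ref{main} applies. Moreover, assume \eqref{data} and let $m/v\to\infty$. Under $\PP_v$, each of $v^{B-1}W_{n+m}$ and $v^{B-1}W$ satisfies an LDP with speed $v$ and good rate function
\begin{equation}\label{var}
I_{\tau,\chi}(x)=\inf\Big\{\I_{\tau,\chi}(\nu):\ \lim_{s\to\infty}s^{-B}\phi(s)=x\Big\}.
\end{equation}
The unconditional rate function is $I=I_{0,0}$. In particular, the conditional and unconditional MDPs coincide for all initial samples of size $n=o(v)$.
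\end{thm}

\begin{proof}
The unconditional law is a finite mixture of the laws given $e_1$. Proposition \ref{path} and the contraction principle therefore give an LDP for $Z_n$, with rate function
\[
J(z)=\min\{\I_{0,0}(\nu):\phi(1)=z\}.
\]
If $J(z)=0$, a minimizer satisfies $\dot\phi(s)=f(\phi(s)/s)$. Then $t\mapsto e^{-t}\phi(e^t)$ is a solution as in (B3), and so $z=0$. This proves (A3).

Next, there are $c>0$ and $L_0$ such that
\[
\PP(|Z_N|>\eps_0\,|\,\F_n)\leq e^{-cN}\qquad\mbox{whenever }n\geq1\mbox{ and }N\geq L_0n.
\]
Otherwise there would be initial samples with $n/N\to0$ for which this probability is $e^{-o(N)}$. Proposition \ref{path} with $v=N$ would then give a zero of $J$ in $\{|z|\geq\eps_0\}$. Since Lemma \ref{rigid} is a conditional statement, it follows that for large $L$ the estimate \eqref{approx} also holds outside an event of $\PP_v$-probability at most $e^{-cLv}$.

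The maps $F_T(\nu)=(\tau+T)^{-B}\phi(T)$ are continuous, and $F_T(\nu^v)=Y_{v,n+\lfloor Tv\rfloor}+o(1)$ uniformly. By \eqref{approx}, the vectors $F_T(\nu^v)$ are exponentially good approximations of both $Y_v$ and $Y_{v,n+m}$.

Fix $M$, and take $L$ large, with $cL>M$. If $\I_{\tau,\chi}(\nu)\leq M$, every neighbourhood of $\nu$ has probability at least $e^{-Mv-o(v)}$. For large $v$ it must therefore contain the path $\nu^v$ of an outcome satisfying \eqref{approx}. Passing to the limit gives
\[
|F_T(\nu)-F_{T'}(\nu)|\leq2C_LT^{-\eta}\qquad\mbox{for }T'\geq T>L.
\]
Thus $F_T(\nu)$ converges to $\lim_s s^{-B}\phi(s)$, uniformly on each level set of $\I_{\tau,\chi}$. By Theorem 4.2.23 in \cite{DZ}, the contraction principle extends to exponentially good approximations by continuous maps that converge uniformly on level sets. This gives the LDP with rate function \eqref{var}. Taking $n=1$ and averaging over $e_1$ shows that $I=I_{0,0}$.
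\end{proof}

The theorem covers the nonlinear urns of \cite{HLS} and their multicolour versions, provided the urn function is positive and $C^2$, and the equilibrium satisfies (B3) with $1/2<\sigma<1$. For these urns $J$ is finite on the convex hull of the displacements. So the constants in Corollary \ref{scalar} are finite whenever that hull contains $0$ in its interior. For the superdiffusive elephant random walk, \eqref{cpm} turns the tail estimates of \cite{GLRS} into an explicit MDP at every scale.

\section{Moderate deviations for $K_n$, $M_{l,n}$ and their posterior versions}

We return to species sampling. Fix $d\geq2$ and numbers $a_l>0$ and $b_l<l$, $l\geq1$, with $a_l=a_d$ and $b_l=b_d$ for $l\geq d$. Let $\theta>-\min_la_l$. The first individual is of a new type. Given the first $n$ individuals, the type of the next one is chosen with probability proportional to the weights
\begin{equation}\label{crp}
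w_l=l-b_l\ \mbox{ for each type seen $l$ times},\qquad\theta+\sum_{l\geq1}a_lM_{l,n}\ \mbox{ for a new type}.
\end{equation}
The Ewens-Pitman model is the case $a_l=b_l=\alpha$. The case $a_l=b_l$ gives frequency-dependent discounts, of the kind used in \cite{CG}. The urn model with triggering of \cite{TLSS} has constant $a_l$ and constant negative $b_l$. In general the partition is not exchangeable and the drift is nonlinear.

For $s>0$ define
\[
u_l(s)=\frac{s}{s+w_l}\prod_{i<l}\frac{w_i}{s+w_i}\quad(l<d),\qquad u_d(s)=\prod_{i<d}\frac{w_i}{s+w_i}.
\]
These numbers add up to one. The function $s^{-1}\sum_{l\leq d}a_lu_l(s)$ decreases strictly from $\infty$ to $0$. Let $\sigma$ be the point where it equals one, and put $u_l=u_l(\sigma)$.

Given an initial sample of size $n$, let $\tilde K_m^{(n)}$ be the number of new types in an additional sample of size $m$. Let $\tilde M_{l,m}^{(n)}$ be the number of these that appear $l$ times. We study the vectors
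\[
\mathbf K_n=(K_n,M_{1,n},\ldots,M_{d-1,n}),\qquad
\tilde{\mathbf K}_m^{(n)}=(\tilde K_m^{(n)},\tilde M_{1,m}^{(n)},\ldots,\tilde M_{d-1,m}^{(n)}).
\]
Since $d$ may be increased without changing the model, any finite set of frequencies is included.

\begin{thm}\label{partition}
Assume $\sigma<1$, which always holds when $a_l=b_l$ for all $l$. Let $\beta_n$ satisfy \eqref{beta}, and put $v_n=\beta_n^{1/(1-\sigma)}$.
\begin{itemize}
\item[i)] $\mathbf K_n/(n^\sigma\beta_n)$ satisfies an LDP with speed $v_n$. The rate function equals $c_*x^{1/(1-\sigma)}$ at $x(1,u_1,\ldots,u_{d-1})$, $x\geq0$, and is infinite elsewhere. The constant $c_*$ lies in $(0,\infty)$ and does not depend on $\theta$. The limit $S=\lim K_n/n^\sigma$ exists almost surely, and $\ln\PP(S>x)\sim-c_*x^{1/(1-\sigma)}$ as $x\to\infty$.
\item[ii)] Given any initial samples of size $n=o(v_m)$, the vector $\tilde{\mathbf K}_m^{(n)}/(m^\sigma\beta_m)$ satisfies the same LDP as $m\to\infty$. For every $\tau>0$ there are initial samples of size $n\sim\tau v_m$ for which it does not.
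\end{itemize}
\end{thm}

\begin{proof}
Let $X_n=(M_{1,n},\ldots,M_{d-1,n},\sum_{l\geq d}M_{l,n})$ and $D=\{z\geq0:\sum_llz_l\leq1\}$. Move $0$ creates a new type. Move $l<d$ chooses a type seen $l$ times, and move $d$ chooses a type seen at least $d$ times. With $\mathbf e_l$ the coordinate vectors, set
\begin{align*}
r_0&=\mathbf e_1,&\ell_0(z)&=\textstyle\sum_la_lz_l,\\
r_l&=\mathbf e_{l+1}-\mathbf e_l,&\ell_l(z)&=w_lz_l\qquad(1\leq l<d),\\
r_d&=0,&\ell_d(z)&=1-\textstyle\sum_llz_l+w_dz_d .
\end{align*}
The sum $\ell(z)=\sum_e\ell_e(z)=1+\sum_l(a_l-b_l)z_l$ is positive on $D$. Then \eqref{rule} holds with $p_e=\ell_e/\ell$, which does not involve $\theta$. We have $f(z)=Az/\ell(z)$, where $Az=\sum_e\ell_e(z)r_e$ is linear. This gives (A1). The variance bound in (A2) holds because $p_e(z)=O(|z|)$ for $e\neq d$.

The matrix $A$ is irreducible with nonnegative off-diagonal entries, and substitution gives $Au=\sigma u$ for $u=(u_1,\ldots,u_d)$. By the Perron-Frobenius theorem, $\sigma$ is simple, all other eigenvalues have smaller real part, and $\lambda$ has positive coefficients. If $a_l=b_l$ for all $l$, then
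\[
\sigma\sum_llu_l=\sum_ll(Au)_l=\sum_{l<d}lu_l+b_du_d<\sum_llu_l,
\]
so that $\sigma<1$.

Consider the cycle of $d(d+1)/2$ moves that creates one new type of each frequency $1,\ldots,d$. Its move frequencies $\bar q$ satisfy (B1), with $\bar z$ proportional to $(1,\ldots,1)$. Each repetition of the cycle increases every coordinate of $X_n$ by one. Each of its moves, made at time $n$, has probability at least $c/n$. Hence (B2) holds.

To check (B3), change time so that the equation becomes $\dot z=Az-\ell(z)z$. Its solutions are $z=\psi/T$, where
\[
\dot\psi=A\psi,\qquad\dot T=T+\sum_l(a_l-b_l)\psi_l,\qquad\psi(0)=z(0),\quad T(0)=1.
\]
For $z(0)\in D$, the function $y=T-\sum_ll\psi_l$ satisfies $y(0)\geq0$ and $\dot y=y+w_d\psi_d$. By irreducibility, $T(t)\geq y(t)\geq ce^t|z(0)|$ for $t\geq1$, whereas $|\psi(t)|\leq Ce^{\sigma t}|z(0)|$. Thus $|z(t)|\leq Ce^{-(1-\sigma)t}$ uniformly over $z(0)\in D$, which implies (B3).

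Fix $\delta\in(0,1)$. Repeat the cycle for about $\delta n$ steps, and then use only move $d$ up to time $n$. Every step has probability bounded below, and the resulting sample has $Z_n=\delta\bar z+O(1/n)$. Hence $J(\delta\bar z)<\infty$. Part i) now follows from Theorem \ref{post} and Corollary \ref{scalar}, with $W=Su$ and $c_*=c_+$. We have $c_-=\infty$ because $X_n\geq0$, and \eqref{var} shows that $c_*$ does not depend on $\theta$.

If $n=O(v_m)$, then $(n+m)/m\to1$ and
\begin{equation}\label{newold}
|\tilde{\mathbf K}_m^{(n)}-\mathbf K_{n+m}|\leq Cn=o(m^\sigma\beta_m).
\end{equation}
So the first claim of ii) follows from Theorem \ref{post}. For the second, take the samples just constructed, with $n\sim\tau v_m$ and $\delta$ small. By \eqref{rig}, with conditional probability tending to one,
\[
n^{\sigma-1}S\geq\delta\lambda(\bar z)-C\delta^2>0.
\]
Thus $v_m^{\sigma-1}W$ stays away from $0$, and the posterior rate function cannot be $I$.
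\end{proof}

The constant $c_*$ can be computed for a family of nonlinear rules that contains both the Ewens-Pitman model and the urn with triggering.

\begin{thm}\label{constant}
Let $a_l=\alpha\in(0,1)$ and $b_l=b<1$ for all $l$. Then $\sigma=\alpha$, and
\[
c_*x^{1/(1-\alpha)}=I_\alpha(\kappa x),\qquad\mbox{where}\quad\kappa=\frac{\Gamma(1-\alpha)\Gamma(1-b+\alpha)}{\Gamma(1-b)}.
\]
\end{thm}

\begin{proof}
Since $\sum_lu_l(s)=1$, we have $\sigma=\alpha$. We use the continuous-time embedding of a triangular urn, as in \cite{J06}, in which the weights \eqref{crp} become jump rates.

The number of types plus $\theta/\alpha$ is a linear birth process of rate $\alpha$ started at $k=1+\theta/\alpha$. Multiplied by $e^{-\alpha t}$, it converges to a Gamma$(k)$ variable $\xi$. Given $\xi$, its jump times $t_1,t_2,\ldots$ form a Poisson process with intensity $\xi\alpha e^{\alpha t}dt$ (\cite{Ken}). Put $t_0=0$. The weight of the type born at $t_i$, multiplied by $e^{-(t-t_i)}$, converges in $L^1$ to an independent Gamma$(1-b)$ variable $G_i$. Since $\E\sum_ie^{-t_i}<\infty$, the total weight of the observed types, multiplied by $e^{-t}$, converges in $L^1$ to $G=\sum_{i\geq0}e^{-t_i}G_i$. The sample size differs from this total weight by $O(e^{\alpha t})$. Hence $S=\xi G^{-\alpha}$.

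We have $\E[e^{-sG}|\xi]=(1+s)^{b-1}\exp\{-\xi(\Psi(s)-1)\}$, where
\begin{align*}
\Psi(s)&=1+\int_0^1\big(1-(1+sy)^{b-1}\big)\alpha y^{-1-\alpha}dy\\
&=\kappa s^\alpha+\int_1^\infty(1+sy)^{b-1}\alpha y^{-1-\alpha}dy .
\end{align*}
In particular $\sup_{s>0}s^\alpha/\Psi(s)=1/\kappa$. Writing $G^{-\alpha r}$ as a gamma integral, we obtain for $r>0$
\[
\E S^r=\frac{\Gamma(k+r)}{\Gamma(k)\Gamma(\alpha r)}\int_0^\infty\Big(\frac{s^\alpha}{\Psi(s)}\Big)^{r}\frac{(1+s)^{b-1}}{s\,\Psi(s)^k}\,ds .
\]
The integral is finite for $r=1$, so its $r$th root tends to $1/\kappa$. By Stirling's formula,
\[
(\E S^r)^{1/r}\sim\kappa^{-1}\alpha^{-\alpha}(r/e)^{1-\alpha}.
\]
On the other hand, the tail estimate in Theorem \ref{partition} gives $(\E S^r)^{1/r}\sim((1-\alpha)r/(ec_*))^{1-\alpha}$. Therefore $c_*=(1-\alpha)(\kappa\alpha^\alpha)^{1/(1-\alpha)}$.
\end{proof}

As $b$ ranges over $(-\infty,1)$, the factor $\kappa$ takes every positive value. For $b=\alpha$ we have $\kappa=1$, and we recover \eqref{Ialpha}. The rate function for $M_{l,n}$ is then $I_\alpha(x/u_l)$, with $u_l=(-1)^{l-1}\binom{\alpha}{l}$. This is the Legendre transform of the limiting logarithmic moment generating function computed in \cite{FFG}. It corrects the constant displayed in Theorem 2.2 of the arXiv version of that paper.

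Our last result gives the Ewens-Pitman posterior rate function at the scale where the initial sample begins to matter.

\begin{thm}\label{ep}
Consider the Ewens-Pitman model with $0<\alpha<1$ and $\theta>-\alpha$. Let $\beta_m$ satisfy \eqref{beta} with $\sigma=\alpha$, and put $v=\beta_m^{1/(1-\alpha)}$. Condition on initial samples of size $n$ with $j$ types, where $n/v\to\tau<\infty$ and $j/v\to\rho$. Then $\tilde{\mathbf K}_m^{(n)}/(m^\alpha\beta_m)$ satisfies an LDP with speed $v$. The rate function is infinite off the ray $\{x(1,u_1,\ldots,u_{d-1}):x\geq0\}$. For $x>0$ its value is
\begin{equation}\label{eprate}
(1-\alpha)y+\tau\ln\Big(1+\frac{\alpha y}{\tau}\Big)-\rho\ln\Big(1+\frac y\rho\Big),
\end{equation}
where $y>-\rho$ is the unique solution of $x=(\rho+y)/(\tau+\alpha y)^\alpha$, and a logarithmic term is read as zero when its coefficient is zero. At $x=0$ its value is $0$ if $\rho=0$, and $\infty$ otherwise. This function of $x$ equals $I_\alpha$ if and only if $\tau=0$.
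\end{thm}

\begin{proof}
Along any subsequence on which $X_n/v$ converges, Theorem \ref{post} and \eqref{newold} give an LDP. Its rate function is carried by the stated ray, where it equals the rate function of $v^{\alpha-1}S$. It suffices to show that the latter is always \eqref{eprate}.

By \cite{FLMP}, or by the binomial representation in \cite[Theorem 3.1]{FFG}, the posterior law of $S$ is that of a Beta$(j+\theta/\alpha,n/\alpha-j)$ variable times an independent $\alpha$-diversity with parameters $(\alpha,\theta+n)$. Its moments are
\[
\E_vS^r=\frac{\Gamma(j+\theta/\alpha+r)\,\Gamma(\theta+n)}{\Gamma(j+\theta/\alpha)\,\Gamma(\theta+n+\alpha r)},\qquad r>-j-\theta/\alpha .
\]
By Stirling's formula, for $y>-\rho$,
\[
\frac1v\ln\E_v\big[(v^{\alpha-1}S)^{vy}\big]\longrightarrow\Lambda(y)=\int_0^y\ln\frac{\rho+t}{(\tau+\alpha t)^\alpha}\,dt .
\]
Since $\rho\leq\tau$, the derivative $\Lambda'$ is an increasing bijection from $(-\rho,\infty)$ onto $\R$. Under the law reweighted by $S^{vy}$, Markov's inequality shows that $\ln(v^{\alpha-1}S)$ tends to $\Lambda'(y)$ in probability. Undoing the reweighting, the rate at $x=\exp\{\Lambda'(y)\}$ is
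\[
y\Lambda'(y)-\Lambda(y)=\int_0^y\Big(\frac t{\rho+t}-\frac{\alpha^2t}{\tau+\alpha t}\Big)dt,
\]
which is \eqref{eprate}. If $\rho=0$, lower semicontinuity gives the value $0$ at $x=0$. If $\rho>0$, Markov's inequality with $y=-\rho/2$ gives the value $\infty$.

For $\tau=0$ we have $\rho=0$ and $y=(\alpha^\alpha x)^{1/(1-\alpha)}$, so \eqref{eprate} equals $I_\alpha(x)$. For $\rho>0$ it vanishes at $x=\rho/\tau^\alpha>0$, where $I_\alpha$ does not. For $\tau>0=\rho$ it is asymptotic to $\tau^\alpha x$ as $x\downarrow0$, whereas $I_\alpha(x)=o(x)$.
\end{proof}

The closing remarks of \cite{FFG} suggest that the posterior and unconditional MDPs may separate when $\beta_m$ comes down to $(\ln m)^{1-\alpha}$. Theorems \ref{partition} and \ref{ep} show that, for the rules \eqref{crp} with $\sigma<1$, the relevant scale is $n^{1-\sigma}$, where $n$ is the size of the initial sample. The two principles agree whenever $\beta_m\gg n^{1-\sigma}$, and they can differ when $\beta_m$ is of order $n^{1-\sigma}$. All our estimates are logarithmic. We have not treated precise asymptotics for nonlinear rules, unbounded increments, or rules with several equilibria.

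\end{document}
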